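# When does the order of experimental units stop mattering?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnston (2021) shows that a causally contractible model of infinitely many experimental units commutes with exchange. We ask how much of this survives when there are $n$ units, each with $q$ possible consequences, and $k$ of them are examined. Put $\eta=\sqrt{\log(1+q/n)/n}$. For any number of treatments, reordering the units changes the results by $O(k\eta)$ in total variation under blind choices, and by $O(k^{3/2}\eta)$ under adaptive choices. The adaptive bound is optimal for bounded $q$, and for $q\ge 2n$ when $k\ge3$. The examples showing this use exponentially many treatments. For binary consequences the blind bound is also optimal, so order becomes undetectable in every model exactly when $n\gg k$ for blind choices and $n\gg k^{3/2}$ for adaptive ones.

**Contents.** 1 Introduction · 2 Finite contractible models · 3 How much can order matter? · 4 Models in which order matters · 5 Appendix

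## 1 Introduction

An experiment may be called repeatable for two different reasons. One is that the same list of treatments leads to the same predictions on any subsequence of the units. The other is that permuting the treatments merely permutes the predictions. Johnston (2021) calls these properties *causal contractibility* and *commutativity of exchange*. His Theorem 4.5 derives the second from the first, and his Theorem 4.6 represents contractible models by independent copies of an unknown response function.

Both results concern infinitely many units. Their proofs fold one long experiment into a table, each column of which spends a unit on every treatment. If there are more treatments than units, not even one column can be filled. The proofs also use only *blind* choices, which ignore the consequences already seen. Nothing is lost by this when the conclusion is exact, because blind choices determine the model. An approximate conclusion, however, might hold for blind choices and fail for an experimenter who adapts.

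We examine both issues. Let $\Delta_{\rm blind}(n,k,q)$ and $\Delta_{\rm adapt}(n,k,q)$ be the largest change in total variation that can result from reordering $k$ units, under blind and adaptive choices respectively. The supremum is over all contractible models with $n$ units, $q$ consequences and any finite number of treatments. Throughout, $2\le k\le n$, $q\ge2$, logarithms are natural, and
$$\eta:=\sqrt{\frac{\log(1+q/n)}{n}}.$$
Our results are as follows, with absolute implied constants.

| Range | $\Delta_{\rm blind}$ | $\Delta_{\rm adapt}$ |
|---|---|---|
| all $q$ | $\le 46\,k\eta$ | $\le 34\,k^{3/2}\eta$ |
| $q=2$ | $\Theta(k/n)$ | $\Theta(\min\{1,k^{3/2}/n\})$ |
| $q\ge 2n$, $k\ge3$ | $\le 46\,k\eta$ | $\Theta(\min\{1,k^{3/2}\eta\})$ |

Thus Theorem 4.5 has a finite version in which the number of treatments plays no part, but the restriction to blind choices has a real effect. With binary consequences, the number of units required rises from order $k$ to order $k^{3/2}$. With $q\ge n^2$, the condition $n\gg k^2\log q$ suffices for blind choices, while $n\gg k^3\log q$ is necessary and sufficient for adaptive ones.

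The adaptive examples use $2^{O(k)}$ and $q^{O(k)}$ treatments respectively. We do not determine the adaptive rate when $q$ is unbounded but smaller than $2n$.

## 2 Finite contractible models

### 2.1 Section outline

We first restate causal contractibility for finitely many units. We then define what it means to reorder an adaptive experiment, and compare our question with earlier work.

For distributions on a finite set, $d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$ and $d_H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. We use the standard inequalities $d_{TV}\le d_H$ and $d_H^2\le \mathrm{KL}$, and the fact that marginalisation increases none of these quantities. The letter $c_0$ denotes a positive absolute constant that may change from line to line.

### 2.2 Causal contractibility

Let $D$ be a finite set of treatments and $Y$ a set of $q$ consequences. Johnston's Definition 4.2 requires that two increasing subsequences of units which receive the same treatments have the same law of consequences. That law therefore depends only on the word of treatments received, which gives the following equivalent form.

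**Definition 2.1 (Contractible model).** A *contractible model on $n$ units* assigns a distribution $\mathbb P_w$ on $Y^{|w|}$ to each word $w$ over $D$ of length at most $n$. Marginalising out the $i$th coordinate of $\mathbb P_w$ must give $\mathbb P_{w'}$, where $w'$ is $w$ with its $i$th letter deleted.

Order can matter in such a model. For example, take two units and one treatment, with $\mathsf Y_1$ uniform on $\mathbb Z/3$ and $\mathsf Y_2=\mathsf Y_1+1$.

We will need to condition on an initial segment. If $\mathbb P_u(y)>0$, then
$$\mathbb P'_w(y'):=\mathbb P_{uw}(yy')/\mathbb P_u(y)\tag{1}$$
is a contractible model on $n-|u|$ units, directly from the definition.

### 2.3 Choices and schedules

**Definition 2.2 (Choice, schedule).** A *choice* on $k$ units is a list $\sigma$ of maps $\sigma_j:Y^{j-1}\to D$, $j\in[k]$. It is *blind* if each map is constant. A *schedule* is a permutation $\rho$ of $[k]$, which sends the $j$th visit to unit $\rho(j)$. The consequences, listed in order of visit, have law
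$$\mathbb P^{\sigma,\rho}(y_1,\dots,y_k):=\mathbb P_w(y'),\qquad w_{\rho(j)}=\sigma_j(y_1,\dots,y_{j-1}),\quad y'_{\rho(j)}=y_j.\tag{2}$$

Summing out $y_k$, then $y_{k-1}$, and so on shows that (2) is a probability distribution. In Johnston's terms, a contractible model is a probability comb for every schedule.

**Definition 2.3 (Asymmetry).** The *adaptive asymmetry* of $\mathbb P$ on $k$ units is
$$\max_{\sigma,\rho}\ d_{TV}(\mathbb P^{\sigma,\rho},\mathbb P^{\sigma,\mathrm{id}}).$$
The *blind asymmetry* is the same maximum over blind $\sigma$. Their suprema over all finite $D$ and all contractible models on $n$ units are $\Delta_{\rm adapt}(n,k,q)$ and $\Delta_{\rm blind}(n,k,q)$.

A model commutes with exchange exactly when its blind asymmetry on $n$ units is zero, and by (2) its adaptive asymmetry is then zero too. Randomised choices are mixtures of deterministic ones, so allowing them changes neither maximum. Both asymmetries are nondecreasing in $k$, since extra visits can be appended and ignored.

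### 2.4 Results similar to ours

With one treatment, contractibility is the classical property of spreadability. Ryll-Nardzewski (1957) proved that infinite spreadable sequences are exchangeable, and Kallenberg (2000) studied the finite case, where this fails. Dodos et al. (2021) give effective approximate representations of finite spreadable arrays. For finite exchangeable sequences, Diaconis and Freedman (1980) give the standard approximation by mixtures of independent sequences, and Gavalakis et al. (2024) survey later refinements. None of these results involves a choice of treatment.

The closest work with treatments is that of Christandl and Toner (2009) and Brandão and Harrow (2017) on no-signalling conditional distributions. Christandl and Toner use a table construction to approximate $k$ units by independent response functions, with error at most $|D|k(k-1)/n$. They also point out that adaptive measurements can be more powerful than blind ones. These de Finetti theorems assume permutation symmetry, which is the property we want to derive. We know of no earlier bound on asymmetry for contractible models with several treatments.

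Our upper bounds use the conditioning and chain rule method of Brandão and Harrow, in the classical form given by Berta et al. (2023). We combine it with the familiar add-constant predictor and a form of the cube inequality of Enflo (1969). Our examples take signs of Gaussian vectors whose covariances are only locally positive semidefinite, a device used by Charikar et al. (2009). They also use one-time pads and parity secret sharing.

## 3 How much can order matter?

We never compare different treatments directly. Instead we reduce each reordering to exchanges between two units that have the *same* treatment. Each exchange can then draw on all $n$ units, and this is why $|D|$ drops out.

### 3.1 Exchanging two units with the same treatment

**Definition 3.1 (Probe).** A *probe* of size $\ell$ is a choice on $\ell$ units together with a schedule. Its *result* is its list of consequences.

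A probe can be run on any $\ell$ of the units, taken in increasing order. Several probes can be run on disjoint sets of units, each responding only to its own consequences. A list of results then determines a word $w$ and a string $y$, and has probability $\mathbb P_w(y)$. A single unit given a treatment $x$ is a probe of size one.

The joint law of the results depends only on the relative order of the units used. Moreover, *marginalising out the result of a probe is the same as removing that probe*. This follows by summing over its consequences in reverse order of visit.

Cut the units of a probe into an initial segment $v$ and a final segment $\bar v$, either of which may be empty. We write $x\,v\,x\,\bar v$ for the arrangement in which two further units, both given treatment $x$, stand on either side of $v$.

**Lemma 3.2 (Single exchange).** *Take a contractible model on $n\ge4(\ell+1)$ units, a probe of size $\ell$, a treatment $x$, and a map $f$ from $Y$ to a finite set $F$. In the arrangement $x\,v\,x\,\bar v$, let $\mathsf A,\mathsf A'$ be the values of $f$ at the two $x$ units, and let $\mathsf Z$ be the result of the probe. For any weights $\lambda_a\in(0,1]$, $a\in F$, with sum $\Lambda\ge1$,*
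$$d_H^2\big(\mathrm{law}(\mathsf A,\mathsf Z,\mathsf A'),\ \mathrm{law}(\mathsf A',\mathsf Z,\mathsf A)\big)\le\frac{64(\ell+1)}{n}\,\Gamma,$$
*where*
$$\Gamma:=\mathbb E\log\frac1{\lambda_{\mathsf A}}+\log\Big(1+\frac{4(\Lambda-1)}n\Big).$$

*Proof.* Conditioning on enough copies of the probe, placed on both sides, makes $\mathsf A$, $\mathsf Z$ and $\mathsf A'$ nearly independent. The details are in Section 5. □

### 3.2 Blind choices

**Theorem 3.3 (Blind upper bound).** *For all $2\le k\le n$ and $q\ge2$, $\ \Delta_{\rm blind}(n,k,q)\le46\,k\eta$.*

*Proof.* Since $\eta\ge1/n$, the bound is trivial unless $n\ge16k$, which we assume.

Fix a blind choice $w\in D^k$ and a schedule $\rho$. Use $2k$ units, giving treatment $w_i$ to both unit $i$ and unit $k+\rho(i)$. Let $\mu$ be the law of the consequences, and let $T_i$ swap coordinates $i$ and $k+\rho(i)$. The first $k$ coordinates have law $\mathbb P^{w,\mathrm{id}}$ under $\mu$ and law $\mathbb P^{w,\rho}$ under $T_1\cdots T_k\mu$.

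The laws $\mu$ and $T_i\mu$ agree on the first $i-1$ coordinates. Hence $d_H^2(\mu,T_i\mu)$ is the average of the squared distances conditional on those coordinates. By (1), each conditional model is contractible on at least $n/2$ units. Apply Lemma 3.2 to it with $x=w_i$, $f$ the identity and all weights equal to 1. The probe consists of the units after $i$ other than $k+\rho(i)$, so $\ell+1\le2k$. We obtain
$$d_H^2(\mu,T_i\mu)\le\frac{256k}{n}\log\Big(1+\frac{8q}n\Big)\le2048\,k\eta^2.$$

The $T_i$ are commuting orthogonal involutions on the space of real functions on $Y^{2k}$. They have a common orthonormal eigenbasis with eigenvalues $\pm1$. If their product negates a basis vector, then at least one of them does. Expanding $\sqrt\mu$ in this basis gives
$$\|\sqrt\mu-T_1\cdots T_k\sqrt\mu\|_2^2\le\sum_{i=1}^k\|\sqrt\mu-T_i\sqrt\mu\|_2^2\le2048\,k^2\eta^2.$$
Marginalise to the first $k$ coordinates and use $d_{TV}\le d_H$. □

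### 3.3 Adaptive choices

Under an adaptive choice, changing one consequence changes the later treatments, so the preceding argument does not apply. We move one visit at a time and add the distances.

**Theorem 3.4 (Adaptive upper bound).** *For all $2\le k\le n$ and $q\ge2$, $\ \Delta_{\rm adapt}(n,k,q)\le34\,k^{3/2}\eta$.*

*Proof.* Again assume $n\ge16k$. Fix $\sigma$ and $\rho$. Let $\rho_i$ send visits $1,\dots,i-1$ to units $1,\dots,i-1$, and place the other visits in the same relative order as $\rho$ does. Then $\rho_1=\rho$ and $\rho_k=\mathrm{id}$. It suffices to show, for $i<k$, that
$$d_{TV}(\mathbb P^{\sigma,\rho_i},\mathbb P^{\sigma,\rho_{i+1}})\le34\sqrt k\,\eta.\tag{3}$$

The first $i-1$ consequences have the same law under both schedules. Condition on them. This leaves a contractible model on at least $n/2$ units and fixes the treatment $x$ of visit $i$. Let $p_y$ be the probability of consequence $y$ under $x$ in this model.

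For each $y\in Y$, form the probe that carries out visits $i+1,\dots,k$ as though visit $i$ had yielded $y$, with its units ordered by $\rho$. Let $v$ consist of those units that $\rho$ places before visit $i$. Apply Lemma 3.2 with $f$ the indicator of $y$, $\lambda_0=1$ and $\lambda_1=n/(n+q)$. The Hellinger distance $\delta_y$ between $\mathrm{law}(\mathsf A,\mathsf Z)$ and $\mathrm{law}(\mathsf A',\mathsf Z)$ satisfies
$$\delta_y^2\le\frac{128k}n\Big(p_y\log\big(1+\tfrac qn\big)+\frac8{n+q}\Big).$$
Since $q/(n+q)\le\log(1+q/n)$, we have $\sum_y\delta_y^2\le1152\,k\eta^2$.

Consider the event that visit $i$ yields $y$ and the later visits yield $z$. Its conditional probability is $a_{yz}:=\Pr(\mathsf A=1,\mathsf Z=z)$ under $\rho_{i+1}$, and $a'_{yz}:=\Pr(\mathsf A'=1,\mathsf Z=z)$ under $\rho_i$. Both sum over $z$ to $p_y$. Two applications of Cauchy–Schwarz give
$$\frac12\sum_{y,z}|a_{yz}-a'_{yz}|\le\sum_y\delta_y\sqrt{p_y}\le\Big(\sum_y\delta_y^2\Big)^{1/2}\le34\sqrt k\,\eta.$$
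Averaging over the first $i-1$ consequences proves (3). □

**Corollary 3.5 (Approximation by a model that commutes with exchange).** *For every contractible model $\mathbb P$ on $n$ units there is a contractible model $\bar{\mathbb P}$ on $n$ units that commutes with exchange and satisfies, for every $k$,*
$$d_{TV}(\mathbb P^{\sigma,\mathrm{id}},\bar{\mathbb P}^{\sigma,\mathrm{id}})\le\begin{cases}46\,k\eta&\text{for blind choices on $k$ units,}\\34\,k^{3/2}\eta&\text{for all choices on $k$ units.}\end{cases}$$

*Proof.* Let $\bar{\mathbb P}_w$ be the average of $\mathbb P^{w,\rho}$ over all schedules $\rho$ of $|w|$ units. This commutes with exchange. It is contractible because deleting an element from a uniformly random order leaves a uniformly random order. By (2), $\bar{\mathbb P}^{\sigma,\mathrm{id}}$ is the average of the $\mathbb P^{\sigma,\rho}$, so the bounds follow by convexity. □

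Finite de Finetti theorems for symmetric no-signalling models therefore extend to contractible models at these additive costs.

## 4 Models in which order matters

A model with the representation in Johnston's Theorem 4.6 commutes with exchange. So if $\mathbb P$ has asymmetry $\delta$, every such representation differs from $\mathbb P$ by at least $\delta/2$ under some choice and schedule. The examples below thus limit finite versions of his Theorem 4.6 as well as his Theorem 4.5.

Let $\Phi$ be the standard normal distribution function and put $\psi(t)=2\Phi(t)-1$. We use two elementary facts. For $t\ge0$ and a standard Gaussian vector $\mathsf G$ in $\mathbb R^d$,
$$\psi(t)\ge c_0\min\{1,t\},\qquad\Pr(\|\mathsf G\|_1\ge d/2)\ge c_0.\tag{4}$$
The second follows from the Paley–Zygmund inequality, since $\mathbb E\|\mathsf G\|_1=d\sqrt{2/\pi}$ and $\mathbb E\|\mathsf G\|_1^2\le d^2$.

### 4.1 Binary consequences

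In our first example, pairs of units have correlations of order $1/n$ whose signs record which unit comes first. An adaptive experimenter can select a treatment that makes these correlations reinforce one another.

**Theorem 4.1 (Binary lower bounds).** *For all $2\le k\le n$,*
$$\Delta_{\rm blind}(n,k,2)\ge c_0\frac kn,\qquad\Delta_{\rm adapt}(n,k,2)\ge c_0\min\Big\{1,\frac{k^{3/2}}n\Big\}.$$
*The first bound needs only two treatments, and the second at most $2^k$.*

*Proof.* Let $r$ be the largest odd integer with $2r\le k$, so that $r\ge k/5$. Put $\varepsilon=1/n$.

*The model.* The treatments are $a_1,\dots,a_r$ and $b_u$ for $u\in\{\pm1\}^r$. For a word $w$, define symmetric matrices $E$ and $K$ by
$$E_{ij}=E_{ji}=\varepsilon\,u_l\operatorname{sign}(j-i)\quad\text{if }w_i=a_l,\ w_j=b_u,$$
$$K_{ij}=\varepsilon^2\langle u,u'\rangle\quad\text{if }w_i=b_u,\ w_j=b_{u'},$$
with all other entries zero. Then $K$ is a Gram matrix and $\|E\|\le\varepsilon n=1$, so $I+E+K$ is positive semidefinite. Let $\mathbb P_w$ be the law of the signs of a centred Gaussian vector with this covariance. Deleting a letter deletes the corresponding row and column, so the model is contractible.

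Suppose $r$ units receive $a_1,\dots,a_r$ and another $r$ receive $b_u$. If one group lies entirely before the other, the consequences are distributed as
$$\mathsf U_l=\operatorname{sign}\mathsf G_l,\qquad\mathsf V_j=\operatorname{sign}\big(\pm\varepsilon\langle u,\mathsf G\rangle+\mathsf W_j\big),\qquad l,j\in[r].\tag{5}$$
Here $\mathsf G,\mathsf W$ are independent standard Gaussian vectors, and the sign is $+$ when the $a$ units come first. Let $\rho$ be the schedule that interchanges the two groups.

*Majorities.* Let $M(\beta)$ be the expected majority of $r$ independent signs of mean $\beta$. Its derivative is $r$ times the probability that $r-1$ such signs are tied:
$$M'(\beta)=r\binom{r-1}{(r-1)/2}\Big(\frac{1-\beta^2}4\Big)^{(r-1)/2}.$$
This is at least $c_0\sqrt r$ when $\beta^2\le1/r$. Hence $\theta:=M\circ\psi$ is odd and increasing, with
$$\theta(t)\ge c_0\min\{1,\sqrt r\,t\}\qquad(t\ge0).\tag{6}$$

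*Adaptive choice.* Apply $a_1,\dots,a_r$, observe $u$, and then apply $b_u$ on the next $r$ visits. On the event $\operatorname{sign}\mathsf G=u$ we have $\langle u,\mathsf G\rangle=\|\mathsf G\|_1$. Summing (2) over $u$ and using (5), the majority of the last $r$ consequences has mean $\pm\mathbb E\,\theta(\varepsilon\|\mathsf G\|_1)$ under the two schedules. By (4) and (6), the distance between the two laws is at least
$$\mathbb E\,\theta(\varepsilon\|\mathsf G\|_1)\ge c_0\min\{1,r^{3/2}/n\}.$$

*Blind choice.* Apply $a_1$ on $r$ visits and $b_{(1,\dots,1)}$ on $r$ visits. Then (5) holds with $\langle u,\mathsf G\rangle$ replaced by $\mathsf S=\sum_l\mathsf G_l$. The product of the two majorities has mean $\pm\mathbb E[m(\mathsf S)\theta(\varepsilon\mathsf S)]$, where $m(s)=\mathbb E[\operatorname{maj}(\mathsf U)\mid\mathsf S=s]$.

The vector $\mathsf G-(\mathsf S/r)\mathbf 1$ is symmetric and independent of $\mathsf S$, so $m$ is odd and nondecreasing. Also
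$$\mathbb E[m(\mathsf S)\mathsf S]=\sqrt{2/\pi}\,M'(0)\ge c_0\sqrt r,\qquad\mathbb E\big[|\mathsf S|;\,|\mathsf S|>L\sqrt r\big]\le\sqrt r/L.$$
For a large absolute constant $L$, it follows that $\mathbb E[m(\mathsf S)\mathsf S;\,|\mathsf S|\le L\sqrt r]\ge c_0\sqrt r$. On this event, (6) and $\varepsilon r\le1$ give $|\theta(\varepsilon\mathsf S)|\ge c_0\varepsilon\sqrt r\,|\mathsf S|$. Since $m(s)\theta(\varepsilon s)\ge0$ for all $s$, we conclude that $\mathbb E[m(\mathsf S)\theta(\varepsilon\mathsf S)]\ge c_0r/n$. □

A model need not use every consequence, so these lower bounds hold for all $q\ge2$. Since $\eta\le\sqrt q/n$, Theorems 3.3 and 3.4 are both optimal for bounded $q$.

### 4.2 Large sets of consequences

Our second example needs many rounds of adaptation. The experimenter visits $r$ pairs of units, each consisting of a *source* and a *marker*, and finally reads one bit whose bias accumulates the orders of all the pairs.

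Two features allow the bias to be large. The bit is divided into $r$ shares, so an experiment can read at most $n/r$ such bits. Treatments also record the whole history, so two histories that have diverged use no common source in later rounds.

**Theorem 4.2 (Lower bound for large consequence sets).** *If $3\le k\le n$ and $q\ge2n$, then*
$$\Delta_{\rm adapt}(n,k,q)\ge c_0\min\{1,k^{3/2}\eta\}.$$
*The example uses $q^{O(k)}$ treatments.*

*Proof.* Put
$$r=\lfloor k/3\rfloor,\qquad p=\lfloor\log_2(q/n)\rfloor\ge1,\qquad\varepsilon=\sqrt{r/(np)}.$$
A consequence is a *colour* in $[n]$ together with $p$ signs, so at most $q$ consequences are used. A unit that reports only one sign pads it with $+1$s.

A *step* is a tuple $(c,u,c',t)\in[n]\times\{\pm1\}^p\times[n]\times\{\pm1\}$. A *history* is a sequence of at most $r$ steps, and it is *full* if it has $r$ steps. The treatments are:

- $\mathrm{source}(h)$ and $\mathrm{marker}(h,c)$, for histories $h$ that are not full and $c\in[n]$;
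- $\mathrm{share}(h,j)$, for full histories $h$ and $j\in[r]$.

*The model.* Fix a word $w$ of length at most $n$. Call a full history $h$ *readable* if all $r$ treatments $\mathrm{share}(h,j)$ occur in $w$. At most $n/r$ histories are readable. Generate the consequences as follows.

1. Give the units distinct colours, uniformly at random. Give each marker unit $j$ an independent fair sign $\mathsf T_j$.

2. Call $(h,c)$ *occupied* if some unit has treatment $\mathrm{source}(h)$ and colour $c$. This unit is unique; call it $i(h,c)$. For occupied $(h,c)$ and $c'\in[n]$, put
$$\kappa(h,c,c')=\mathsf T_j\operatorname{sign}\big(j-i(h,c)\big)$$
if some unit $j$ has treatment $\mathrm{marker}(h,c)$ and colour $c'$. Otherwise let $\kappa(h,c,c')$ be a fresh fair sign.

3. Work in a Euclidean space with $p$ coordinates for each source unit. For a nonempty history $g$, consisting of $h$ followed by the step $(c,u,c',t)$, define a vector $b_g$. If $(h,c)$ is occupied, $b_g$ equals $\varepsilon\,t\,\kappa(h,c,c')\,u$ on the coordinates of $i(h,c)$ and zero elsewhere. Otherwise $b_g=0$.

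4. Conditional on these variables, draw a centred jointly Gaussian family consisting of a vector $\mathsf G$ in that space and a scalar $\mathsf R_h$ for each readable $h$. Its covariances are
$$\operatorname{Cov}(\mathsf G)=I,\qquad\operatorname{Cov}(\mathsf R_h,\mathsf G)=B_h:=\sum_{g\preceq h}b_g,$$
$$\operatorname{Cov}(\mathsf R_h,\mathsf R_{h'})=\mathbf 1\{h=h'\}+\varepsilon^2p\,\#\{g:g\preceq h,\ g\preceq h'\}.$$
Here $g\preceq h$ means that $g$ is a nonempty prefix of $h$.

5. Independently for each full $h$, draw signs $\mathsf S_{h,1},\dots,\mathsf S_{h,r}$ uniformly, subject to having product $\operatorname{sign}\mathsf R_h$ if $h$ is readable.

Every unit reports its colour. In addition, a source reports the signs of its $p$ coordinates of $\mathsf G$, a marker $j$ reports $\mathsf T_j$, and every unit with treatment $\mathrm{share}(h,j)$ reports $\mathsf S_{h,j}$.

*The Gaussian family exists.* We always have $|\langle b_g,b_{g'}\rangle|\le\varepsilon^2p$. This inner product is zero unless $g$ and $g'$ become equal when their last steps are removed, because otherwise they refer to sources with different treatments. Given full histories $h$ and $h'$, at most one such pair $g\preceq h$, $g'\preceq h'$ has $g\ne g'$, namely the pair at which they first diverge. Therefore
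$$\langle B_h,B_{h'}\rangle=\sum_{g\preceq h,\ g\preceq h'}\|b_g\|^2+J_{hh'},\qquad|J_{hh'}|\le\varepsilon^2p.$$
Let $\mathbf 1_g$ be the indicator vector of the readable histories extending $g$. The Schur complement of $\operatorname{Cov}(\mathsf G)$ in the proposed covariance matrix is
$$I-J+\sum_g\big(\varepsilon^2p-\|b_g\|^2\big)\mathbf 1_g\mathbf 1_g^{\top}.$$
The coefficients in the sum are nonnegative, and $\|J\|\le(n/r)\varepsilon^2p=1$. So the matrix is positive semidefinite.

*The model is contractible.* Delete one unit. The remaining colours are still uniform and distinct, and the remaining units keep their relative order. Condition on all the colours and consider the three kinds of unit.

- If the unit is a source, marginalise out its coordinates of $\mathsf G$. Its pair $(h,c)$ becomes unoccupied. The signs $\kappa(h,c,\cdot)$ entered only the covariances involving those coordinates, so what remains is the law prescribed for the shorter word.
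- If it is a marker $j$, then $\mathsf T_j$ enters at most one sign $\kappa(h,c,c')$, determined by the treatment and colour of $j$. Once $\mathsf T_j$ is no longer reported, that sign is a fresh fair sign, as prescribed for the shorter word.
- If it is a share, nothing else changes unless a history $h$ ceases to be readable. In that case the $r-1$ signs of $h$ that are still reported are fair and independent of everything else, and $\mathsf R_h$ is marginalised out.

In each case the conditional law does not depend on the deleted colour, and we recover $\mathbb P_{w'}$.

*An adaptive choice detects the order.* Start with $h$ empty and repeat the following $r$ times. Apply $\mathrm{source}(h)$ and observe $(c,u)$. Apply $\mathrm{marker}(h,c)$ and observe $(c',t)$. Append $(c,u,c',t)$ to $h$. When $h$ is full, apply its $r$ share treatments. This takes $3r\le k$ visits. Let $\rho$ interchange each source with its marker.

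Fix a possible list of results, with final history $h$, and let $u\in\{\pm1\}^{rp}$ list its source signs. Evaluate (2) on the corresponding word, in which $h$ is the only readable history. Given the listed colours and marker signs, each factor $t\,\kappa$ along $h$ equals $+1$ under the identity schedule and $-1$ under $\rho$. Thus $(\mathsf G,\mathsf R_h)$ is distributed as
$$\big(\mathsf G,\ \pm\varepsilon\langle u,\mathsf G\rangle+\mathsf W\big),$$
where $\mathsf G$ is standard Gaussian in $\mathbb R^{rp}$ and $\mathsf W$ is an independent standard normal variable.

The listed results require $\operatorname{sign}\mathsf G=u$, and then $\langle u,\mathsf G\rangle=\|\mathsf G\|_1$. Summing over all lists, the product of the shares is $+1$ with probability $\mathbb E\,\Phi(\pm\varepsilon\|\mathsf G\|_1)$ under the two schedules. By (4), the asymmetry is at least
$$\mathbb E\,\psi(\varepsilon\|\mathsf G\|_1)\ge c_0\min\{1,\varepsilon rp\}=c_0\min\big\{1,r^{3/2}\sqrt{p/n}\big\}.$$
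Finally, $r\ge k/5$ and $\log(1+q/n)\le3p$. □

Taking $k=3$ and $q=n2^n$ gives an asymmetry bounded away from zero for every $n$. So, although the number of treatments can be left out of a finite version of Johnston's Theorem 4.5, the number of consequences cannot be left out of the adaptive bound.

### 4.3 What remains open

For $2<q<2n$, Theorems 3.4 and 4.1 differ by a factor of at most order $\sqrt q$. We expect the upper bound to be the true rate, but have not proved this. We have also not determined how few treatments suffice to attain the adaptive rate.

## 5 Appendix: proof of Lemma 3.2

*Proof.* At the additional units given treatment $x$, we record only the value of $f$. Put
$$s=\lceil n/4\rceil,\qquad N=\Big\lfloor\frac n{4(\ell+1)}\Big\rfloor\ge\frac n{8(\ell+1)}.$$
Then $2s-1+2N(\ell+1)\le2\lceil n/4\rceil-1+2\lfloor n/4\rfloor\le n$, so every arrangement below fits in the model.

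For $0\le i,j\le N$, consider the arrangement
$$\mathcal A(i,j)=x^{s-1}\,(v\,x)^i\ \underline x\ (v\,x)^j\,\bar v^{\,i+j}.$$
The $m$th occurrence of $v$ and the $m$th occurrence of $\bar v$ form one copy of the probe. Let $\gamma(i,j)$ be the conditional entropy of the value at the underlined unit, given all the other records. Removing a copy of the probe and the $x$ that follows its $v$ lowers $i$ or $j$ by one. Since conditioning reduces entropy, $\gamma$ is nonincreasing in each argument.

*Step 1: $\gamma(0,0)-\gamma(N,N)\le\Gamma$.* Let $\mathsf A_1,\dots,\mathsf A_s$ be the values under $x^s$. Let $\mathsf C_a$ count the occurrences of $a\in F$ among them, and let $e$ be the expected entropy of the empirical distribution $(\mathsf C_a/s)_{a\in F}$.

In $\mathcal A(N,N)$, replace the underlined unit by $s$ consecutive units given $x$. By contractibility, each of them has the same conditional law given the records outside this group. That law is therefore the conditional expectation of the group's empirical distribution. Concavity of entropy gives
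$$\gamma(N,N)\ge e.\tag{7}$$

Next, all subsequences of length $s-1$ of $(\mathsf A_m)_{m\in[s]}$ have the same law. Hence $H(\mathsf A_m\mid(\mathsf A_{m'})_{m'\ne m})=\gamma(0,0)$ for every $m$. Predict $\mathsf A_m$ from the other values by adding $\lambda_a$ to the count of each $a$ and normalising. If $\mathsf A_m=a$, the probability assigned to it is
$$\frac{\mathsf C_a-1+\lambda_a}{s-1+\Lambda}\ \ge\ \frac{\mathsf C_a}{s}\cdot\lambda_a\cdot\frac s{s-1+\Lambda}.$$
Conditional entropy is at most the expected logarithmic loss of any predictor. Averaging over $m$ gives
$$\gamma(0,0)\le e+\mathbb E\log\frac1{\lambda_{\mathsf A}}+\log\Big(1+\frac{\Lambda-1}s\Big)\le e+\Gamma.$$
Together with (7), this proves the claim. In particular, some $i<N$ satisfies
$$\gamma(i,i)-\gamma(i+1,i+1)\le\Gamma/N.\tag{8}$$

*Step 2: approximate conditional independence.* Work in $\mathcal A(i,i+1)$. Let $\mathsf A$ be the value at the underlined unit, $\mathsf Z$ the result of the next copy of the probe, and $\mathsf A'$ the value at the $x$ following its $v$. Let $\mathsf W$ collect all the other records. Removing the units of $\mathsf W$ leaves $x\,v\,x\,\bar v$, so $(\mathsf A,\mathsf Z,\mathsf A')$ has the law in the lemma.

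Removing either $(\mathsf Z,\mathsf A')$ or $(\mathsf A,\mathsf Z)$ leaves $\mathcal A(i,i)$. Thus $\mathsf A$ and $\mathsf A'$ have the same conditional law $\pi_{\mathsf W}$ given $\mathsf W$, and
$$H(\mathsf A\mid\mathsf W)=H(\mathsf A'\mid\mathsf W)=\gamma(i,i).$$
By definition, $H(\mathsf A\mid\mathsf Z,\mathsf A',\mathsf W)=\gamma(i,i+1)$. Removing $\mathsf A$ alone leaves $\mathcal A(i+1,i)$, underlined at $\mathsf A'$, with one conditioning unit missing. Hence $H(\mathsf A'\mid\mathsf Z,\mathsf W)\ge\gamma(i+1,i)$. Both of these entropies are at least $\gamma(i+1,i+1)$.

Put $\nu_{\mathsf W}=\pi_{\mathsf W}\otimes\mathrm{law}(\mathsf Z\mid\mathsf W)\otimes\pi_{\mathsf W}$. The chain rule and (8) give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\mathsf A,\mathsf Z,\mathsf A'\mid\mathsf W)\,\big\|\,\nu_{\mathsf W}\big)=I(\mathsf A;\mathsf Z,\mathsf A'\mid\mathsf W)+I(\mathsf A';\mathsf Z\mid\mathsf W)\le\frac{2\Gamma}N.$$

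*Step 3: the exchange.* After marginalising out $\mathsf W$, the law of $(\mathsf A,\mathsf Z,\mathsf A')$ is within Hellinger distance $\sqrt{2\Gamma/N}$ of $\mathbb E\,\nu_{\mathsf W}$. The latter is unchanged when its first and last coordinates are exchanged. By the triangle inequality, the squared distance in the lemma is at most $8\Gamma/N\le64(\ell+1)\Gamma/n$. □
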